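# An Approximation Scheme and a Dichotomy for Parallel-Block Construction with Bounded Access Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Parallel-Block Construction* (PBC), a builder chooses transactions of maximum total reward and runs them on $p$ cores within a time budget, without preemption and without overlapping two conflicting transactions. The problem is hard to approximate even for constant $p$, but the reductions that show this use transactions with ever longer access lists. We study mempools in which each transaction accesses at most $k$ state keys and writes at least one. The total number of keys, the contention on a key, the execution times and the rewards are unrestricted.

For such mempools we give a deterministic $(1-\epsilon)$-approximation that respects the budget exactly and runs in time $f(p,k,\epsilon)$ times a fixed polynomial. It rests on a structural theorem: every preemptive schedule can be rearranged, with no increase in length, so that transactions are interrupted at no more than $2(6p)^k$ instants, however large the mempool is. For each fixed $k\ge2$, the order $p^k$ is optimal. The function $f$ is doubly exponential in $k$, which is necessary under the Exponential Time Hypothesis.

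We then classify all lock types that are given by a pairwise incompatibility relation. If the relation has finite semi-ladder index, a bound on interruptions and an efficient approximation scheme exist for every fixed number of cores and of locks per transaction. Otherwise, as with range locks, the number of interruptions is unbounded on two cores, and PBC on the resulting conflict graphs has no PTAS on four cores unless P = NP.

**Keywords and phrases** Blockchain, Scheduling with Conflicts, Approximation Schemes, Preemption, Semi-Ladder Index

## 1 Introduction

A blockchain that executes transactions on several cores gives its block builder two linked decisions: which transactions to include, and when to run each of them. Transactions that compete for the same state cannot run together. The value that fits into a block therefore depends on the conflicts among the chosen transactions as well as on their total gas.

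Karmegam, Popa, Kiffer and Fernández Anta [14] studied the complexity of this problem. For constant $p$ and equal execution times they obtained ratio $1-1/e$. For unequal times they obtained ratio $2/3-\delta$ on two cores with lengths in $\{1,2\}$. Their experiments on Ethereum traces almost always reached 99% of the optimum. They left open the case of unbounded execution times, the role of the structure of the conflict graph, and the design of a faster alternative to their $O(n^p)$ search for a set of compatible transactions. Behind these questions lies a more basic one: *which property of a blockchain's transactions makes near-optimal block construction possible?*

### 1.1 Problem Overview

Conflicts in a blockchain come from access lists. Long access lists can encode any graph, and the reductions of [14] use this freedom. A plain transfer, in contrast, touches two accounts, although it may conflict with thousands of other transactions. We therefore bound the number $k$ of keys per transaction and assume nothing about contention.

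We show that this one restriction gives an approximation scheme for every fixed number of cores, with arbitrary execution times and rewards. We also determine exactly which generalizations of read/write locks keep this property.

| Cores | Accesses per transaction | Tx lengths | Result | Reference |
|---|---|---|---|---|
| $p$ | $k$ keys | Arbitrary | $2(6p)^k$ interruptions suffice | Lemma 4, Theorem 5 |
| $p\ge3$ | $k\ge2$ keys | Arbitrary | $p^k/2-kp$ can be necessary | Theorem 6 |
| Parameter | $k$ keys, parameter | Arbitrary | $(1-\epsilon)$-approximation | Theorem 11 |
| Arbitrary | 3 keys | Unit | No PTAS unless P = NP | Theorem 15 |
| 4 | $O(\log n)$ keys | Unit | No PTAS unless P = NP | Theorem 15 |
| Parameter | $k$ locks of finite index, parameter | Arbitrary | $(1-\epsilon)$-approximation | Theorem 17 |
| 4 | 8 locks of infinite index | Unit | No PTAS unless P = NP | Theorem 17 |

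**Table 1** Overview of the results.

### 1.2 Related Work

**Block construction and scheduling with conflicts.** PBC was formulated and evaluated experimentally in [13], and analyzed in [14]. Zinder, Berlińska and Peter [22] studied the same objective on abstract conflict graphs, with guarantees for unit-length jobs. Minimizing the makespan under a general conflict graph is APX-hard already on two machines [8]. The algorithms in [14, 22] allow arbitrary conflict graphs, whereas ours need bounded access lists.

**Approximation schemes with shared resources.** The closest algorithmic results concern makespan on a fixed number of machines. Dósa, Kellerer and Tuza [7] and Deppert et al. [5] give efficient approximation schemes when each job needs *one* exclusive resource. Sevastianov and Woeginger [20] give a scheme for open shops, where an operation needs its job and its machine. Amoura et al. [1] treat the case of a constant total number of resources. With three resources per job and an unbounded number of machines, no ratio below $5/4$ is possible unless P = NP [5].

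We know of no earlier scheme, for reward or for makespan, that allows each job an arbitrary set of $k\ge2$ resources from an unbounded pool. Corollary 12 covers this case, and with it the three settings above on identical cores. From [1, 20] we borrow the ideas of discarding an intermediate class of jobs and enumerating the relative order of the large ones.

**Few preemptions.** Without conflicts, $p-1$ preemptions suffice for an optimal preemptive schedule [17]. Bounds independent of the number of jobs are also known for unrelated machines [15] and for open shops, where Gonzalez [10] obtained $O(p^3)$. Theorem 5 gives $O(p^{k+1})$ preemptions for every fixed $k$, with shared reads allowed. Open shops are a special case of $k=2$.

**Set pairs, representatives and semi-ladders.** Lemma 4 adapts to read/write conflicts the probabilistic proof of Tuza's variant [21] of Bollobás's set-pair inequality [3]. Representative families go back to Monien [18]. Doron-Arad, Kulik and Shachnai [6] used representatives of profit classes to obtain efficient approximation schemes, and we follow that plan with a weighted notion of representation. We take the semi-ladder index from Fabiański et al. [9], who applied it to domination problems.

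### 1.3 Our Contributions

The first three results below concern transactions that access at most $k$ keys and write at least one.

**Few Interruptions.** We analyze a simple rule: interrupt a transaction only when continuing would make it impossible to finish on time. The rule interrupts at no more than $2(6p)^k$ instants. For $k\ge2$ and $p\ge3$, some instances force $p^k/2-kp$ interruptions.

**An Efficient Approximation Scheme.** PBC has a deterministic $(1-\epsilon)$-approximation with running time $2^{(p/\epsilon)^{O(k/\epsilon)}}|I|^{O(1)}$, where $|I|$ is the input length. A faster algorithm, with running time $(2pk)^{O(pk)}|I|^{O(1)}$, has ratio $1-O((6p)^k\,t_{\max}/B)$. Here $t_{\max}$ is the longest execution time and $B$ is the budget.

**Necessity of the Parameters.** Unless P = NP, the running time of the scheme cannot be made polynomial in any one of $p$, $k$ and $1/\epsilon$. Under the Exponential Time Hypothesis (ETH), the dependence on $k$ must be doubly exponential.

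**A Dichotomy for Lock Types.** Assume P $\ne$ NP. The conflict graphs of a lock type admit a PTAS for every fixed number of cores and of locks per transaction if and only if the type has finite semi-ladder index.

### 1.4 Organization of the Paper

Section 2 fixes the model. Section 3 bounds the number of interruptions, and Section 4 turns that bound into algorithms. Section 5 proves the hardness results and the dichotomy. Section 6 lists open questions.

## 2 Preliminaries

**Transactions.** A mempool $V$ consists of $n$ transactions. Each $x\in V$ has a positive integer execution time $t(x)$, a rational reward $r(x)\ge0$, and sets of keys that it reads and writes. Numbers are encoded in binary. The mempool is *$k$-bounded* if every transaction accesses at most $k$ keys and writes at least one. A read-only transaction can be given a private key to write, which raises $k$ by at most one.

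**Conflicts.** Two transactions conflict if one writes a key that the other accesses. Our algorithms use only the resulting symmetric relation. By convention, *every transaction conflicts with itself*. Let $\Gamma(x)$ be the set of transactions in conflict with $x$. We say that $x$ *fits* a set $Y$ if $\Gamma(x)\cap Y=\emptyset$; in particular, $x\notin Y$. A *configuration* is a set of at most $p$ transactions, possibly empty, in which no two distinct members conflict. We write $Y+x$ and $Y-x$ for insertion and deletion.

▶ **Problem 1** (PBC [13, 14]). *Given $V$, a number of cores $p$ and an integer budget $B$, choose a subset of $V$ and give each chosen $x$ a half-open interval of length $t(x)$ inside $[0,B)$. The transactions running at any instant must form a configuration. Maximize the total reward of the chosen transactions.*

We denote the optimum by $OPT$. Cores can be assigned greedily in order of starting time. Rounding all starting times down to integers preserves feasibility, because disjoint intervals of integer length remain disjoint. We assume $t(x)\le B$ for all $x$.

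▶ **Definition 2** (Preemptive schedule). *A preemptive schedule is a sequence $(C_1,\delta_1),\dots,(C_m,\delta_m)$ of configurations with positive durations. Its* length *is $\sum_i\delta_i$ and its* work vector *is $\sum_i\delta_i\mathbf 1_{C_i}$. An* interruption *is an instant at which some transaction stops running and is later resumed.*

The transactions affected by one interruption form a configuration, so there are at most $p$ of them.

**The scheduling cone.** For a configuration $C$, put $v(C)=(\mathbf 1_C,1)\in\mathbb R^V\times\mathbb R$, and let $K$ be the cone generated by these vectors. Then $(\ell,T)\in K$ exactly when some preemptive schedule of length $T$ has work vector $\ell$. For $z\in K$, let $F(z)$ be the smallest face of $K$ containing $z$. We use three standard facts about a face $F$.

- **(F1)** If $u,u'\in K$ and $u+u'\in F$, then $u,u'\in F$.
- **(F2)** $K\cap\operatorname{span}F=F$.
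- **(F3)** If $u\in\operatorname{span}F(z)$, then $z\pm\delta u\in K$ for all small $\delta>0$.

A configuration $C$ is *available* at $z$ if $z-\delta v(C)\in K$ for some $\delta>0$. By (F1) and (F3), this holds if and only if $v(C)\in F(z)$.

**Linear programming.** We use the following results of Grötschel, Lovász and Schrijver [11, Chapter 6] on rational polyhedra of polynomially bounded facet or vertex complexity. Linear optimization and separation reduce to each other in polynomial time. Given a separation oracle, one can find in polynomial time an optimal vertex of a nonempty polytope. Whenever the optimum is finite, one can also find an optimal dual solution that uses only inequalities returned by the oracle.

## 3 Schedules with Few Interruptions

### 3.1 The Exchange Dimension

Two configurations $Y+x$ and $Y'+x'$ can trade $x$ for $x'$ if $x$ fits $Y'$ and $x'$ fits $Y$. The following parameter limits the size of a family in which no such trade is possible.

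▶ **Definition 3** (Exchange dimension). *A $q$-system is a family of pairs $(x_i,Y_i)$, with $x_i\in V$, $Y_i\subseteq V$ and $|Y_i|\le q$, such that*

1. *$x_i$ fits $Y_i$ for every $i$, and*
2. *for all $i\neq j$, either $x_i$ does not fit $Y_j$ or $x_j$ does not fit $Y_i$.*

*For an integer $d\ge1$, a mempool has* exchange dimension *at most $d$ if, for every $q\ge0$, every $q$-system has at most $(6(q+1))^d$ pairs.*

Subsets of a mempool inherit this bound.

▶ **Lemma 4.** *A $k$-bounded mempool has exchange dimension at most $k$.*

**Proof.** A $0$-system has at most one pair, so fix a $q$-system with $q\geq1$. Let $a=1/(2(q+1))$. Independently label each key *left*, *shared* or *right*, with probabilities $a$, $a$ and $1-2a$. Let $E_i$ be the event that

- $x_i$ writes only left keys and accesses no right key, and
- the members of $Y_i$ write only right keys and access no left key.

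Suppose $E_i$ and $E_j$ both hold. A key accessed by $x_i$ and by a member of $Y_j$ is shared, so neither of them writes it. Also $x_i\notin Y_j$, since $x_i$ writes a left key. Hence $x_i$ fits $Y_j$, and by symmetry $x_j$ fits $Y_i$. This forces $i=j$, so the events are disjoint.

Because $x_i$ fits $Y_i$, the event $E_i$ holds whenever the keys written by $x_i$ are left, its other keys are shared, and all remaining keys accessed by $Y_i$ are right. Therefore
$$\Pr[E_i]\ \ge\ a^k\Big(1-\frac1{q+1}\Big)^{qk}\ \ge\ (2e(q+1))^{-k}.$$
These probabilities sum to at most 1, and $2e<6$. ◀

In Sections 3.2 and 4, the mempool has exchange dimension at most $d$, the algorithms know $d$, and
$$H=(6p)^d .$$
Every $(p-1)$-system has at most $H$ pairs. For $k$-bounded mempools we take $d=k$.

### 3.2 At Most $2H$ Interruptions

**Algorithm 1** Lazy preemptive scheduling

1. **Input:** $z=(\ell,T)\in K$. Set $z_1\leftarrow z$ and $A_0\leftarrow\emptyset$.
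2. For $i=1,2,\dots$, while $z_i\ne0$:
   - a. Choose a configuration $C_i$ available at $z_i$. If possible, choose one that contains $A_{i-1}$.
   - b. Run $C_i$ for time $\delta_i=\max\{\delta: z_i-\delta v(C_i)\in K\}$.
   - c. Set $z_{i+1}\leftarrow z_i-\delta_iv(C_i)$ and $A_i\leftarrow\{x\in C_i:z_{i+1}(x)>0\}$.
3. **Output:** the sequence of pairs $(C_i,\delta_i)$.

▶ **Theorem 5.** *Let the mempool have exchange dimension at most $d$. Let $(\ell,T)\in K$, and let $S$ be the support of $\ell$.*

*(a) Algorithm 1 stops after at most $n+1$ steps. Its schedule has length $T$, work vector $\ell$, and at most $2H$ interruptions.*

*(b) There is a subspace $U\subseteq\mathbb R^S$ of dimension at least $|S|-H$ such that, for each $u\in U$, we have $(\ell\pm\delta u,T)\in K$ for all small $\delta>0$.*

**Proof.** Assume $z\neq0$. Put $F_i=F(z_i)$ and $L_i=\operatorname{span}F_i$. By (F1), $F_{i+1}\subseteq F_i$. We have $v(C_i)\in F_i$, while the maximality of $\delta_i$ and (F2) give $v(C_i)\notin L_{i+1}$. Thus the vectors $v(C_i)$ are linearly independent. The algorithm therefore stops after $m\le n+1$ steps, with $z=\sum_i\delta_iv(C_i)$ and $L_{m+1}=\{0\}$.

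Let $X_i$ be the set of transactions that run for the last time in step $i$. These sets partition $S$, and $A_i=C_i\setminus X_i$. Setting a coordinate to zero defines a face of $K$. Hence every vector of $L_1$ vanishes on $V\setminus S$, and every vector of $L_{i+1}$ also vanishes on $X_1\cup\dots\cup X_i$.

**Assigning successors.** For the analysis, we give every $x\in S$ a set $Y_x$ and try to give it a successor that finishes later. Process the steps backwards, $i=m,\dots,1$. Start step $i$ with $D=C_i$, and treat the members $x$ of $X_i$ one at a time:

- Put $Y_x=D-x$.
- If there are $j>i$ and $y\in X_j$ such that $y$ fits $Y_x$ and $x$ fits $Y_y$, choose one such $y$. Put $\pi(x)=y$ and replace $D$ by $Y_x+y$.
- Otherwise, call $x$ *stuck* and leave $D$ unchanged.

Untreated members of $X_i$ stay in $D$, so $D=Y_x+x$ when $x$ is treated.

We claim that throughout step $i$, the set $D$ is a configuration with $v(D)\in F_i$. This is true initially. At a replacement, both $Y_x+y$ and $Y_y+x$ are configurations, and
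$$v(Y_x+y)+v(Y_y+x)=v(Y_x+x)+v(Y_y+y).$$
By induction, the two vectors on the right lie in $F_i$ and in $F_j\subseteq F_i$. So (F1) gives $v(Y_x+y)\in F_i$, which proves the claim. Writing $e_x$ for the unit vector of $x$, we also obtain
$$u_x:=e_x-e_{\pi(x)}=v(Y_x+x)-v(Y_x+y)\in L_i. \tag{1}$$

Let $D_i$ be the final value of $D$ in step $i$. It contains $A_i$. If no member of $X_i$ is stuck, then $D_i\subseteq X_{i+1}\cup\dots\cup X_m$.

**At most $H$ transactions are stuck.** We show that the pairs $(x,Y_x)$ with $x$ stuck form a $(p-1)$-system. Each $x$ fits $Y_x$. Now take two stuck transactions $x$ and $y$. If $x$ finishes in an earlier step than $y$, then condition 2 of Definition 3 holds because $x$ is stuck. If they finish in the same step and $x$ is treated first, then $y\in Y_x$, so $y$ does not fit $Y_x$.

**The subspace $U$.** Let $U$ be the span of the vectors $u_x$. Their time coordinate is zero, so we may regard $U$ as a subspace of $\mathbb R^S$. Consider a nontrivial combination $u=\sum_xc_xu_x$, and among the $x$ with $c_x\ne0$ pick one that finishes earliest. Successors finish strictly later, so $u(x)=c_x\ne0$.

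This has two consequences. First, the $u_x$ are independent, so $\dim U\ge|S|-H$. Since $U\subseteq L_1$ by (1), part (b) follows from (F3). Second, if $u$ vanishes on $X_1\cup\dots\cup X_i$, then every $x$ with $c_x\neq0$ finishes after step $i$. By (1),
$$u\in U\text{ vanishes on }X_1\cup\dots\cup X_i\quad\Longrightarrow\quad u\in L_{i+1}. \tag{2}$$

**Counting interruptions.** Call a step $i<m$ *exceptional* if $X_i$ contains a stuck transaction or if $L_i+U\ne L_{i+1}+U$. At most $H$ steps are exceptional for the first reason. The chain
$$L_1+U\ \supseteq\ L_2+U\ \supseteq\ \dots\ \supseteq\ L_{m+1}+U=U$$
starts in dimension at most $|S|+1$ and ends in dimension at least $|S|-H$. Its last inclusion is strict, because $v(C_m)$ has a nonzero time coordinate. So at most $H$ steps $i<m$ are exceptional for the second reason.

Suppose that $i<m$ is not exceptional. Since $v(D_i)\in L_i$, we can write $v(D_i)=w+u$ with $w\in L_{i+1}$ and $u\in U$. Both $v(D_i)$ and $w$ vanish on $X_1\cup\dots\cup X_i$, and hence so does $u$. By (2), $v(D_i)\in L_{i+1}$, and by (F2), $v(D_i)\in F_{i+1}$.

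Thus $D_i$ is available at $z_{i+1}$ and contains $A_i$. The algorithm then chooses $C_{i+1}\supseteq A_i$, and no interruption follows step $i$. Only the at most $2H$ exceptional steps can be followed by one. ◀

### 3.3 A Lower Bound of Order $p^k$

▶ **Theorem 6.** *For all $p\ge3$ and $k\ge2$, there is a $k$-bounded mempool for which every shortest preemptive schedule of all transactions has at least $p^k/2-kp$ interruptions.*

**Proof.** Let $V=\{1,\dots,p\}^k$, and let $x$ write the keys $(1,x_1),\dots,(k,x_k)$. Call a configuration *full* if it has $p$ members. A full configuration uses every key, so any $p-1$ of its members determine the last one.

**Dimension.** We compute the dimension $\rho$ of the span of the vectors $\mathbf 1_C$ with $C$ full. For a uniformly random full $C$, symmetry gives
$$\mathbb E\big[\mathbf 1_C\mathbf 1_C^{\top}\big]=p^{1-k}\Big(\mathrm{Id}+(p-1)^{1-k}(J-\mathrm{Id})^{\otimes k}\Big),$$
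where $J$ is the $p\times p$ all-ones matrix. This matrix has rank $\rho$. The matrix in the large parentheses has eigenvalues $1+(-1)^j(p-1)^{1-j}$, with multiplicities $\binom kj(p-1)^j$, for $0\le j\le k$. As $p\ge3$, only $j=1$ gives zero. Hence $\rho=p^k-k(p-1)$.

**Execution times.** Put $t=\sum_{C\text{ full}}y_C\mathbf 1_C$, where the positive integers $y_C$ are chosen so that $t$ is not in the span of fewer than $\rho$ full configurations. This is possible because only finitely many proper subspaces of vectors $y$ are excluded.

**Counting.** A shortest schedule has length $\sum_Cy_C$ and keeps all cores busy. It therefore uses only full configurations, at least $\rho$ distinct ones, and it changes configuration at least $\rho-1$ times. Each change stops at least two transactions. If the change is not an interruption, these transactions are complete. Since $p$ transactions complete at the very end, at most $(p^k-p)/2$ changes are of this kind. The number of interruptions is at least $\rho-1-(p^k-p)/2\ge p^k/2-kp$. ◀

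## 4 Approximation Algorithms

### 4.1 Representative Transactions

A long transaction may overlap arbitrarily many short ones. The next lemma gives a short list of substitutes, one of which conflicts with only a small share of them.

▶ **Lemma 7.** *Let $X\subseteq V$ be linearly ordered, and let $N\ge2$ be an integer. In polynomial time one can find $X'\subseteq X$ with $|X'|\le(12Nd)^{2d}$ and the following property. For every $x\in X$ and every weight function $\nu:V\to\mathbb R_{\ge0}$ with $\nu(\Gamma(x))=0$, some $x'\in X'$ satisfies*
$$x'\le x\qquad\text{and}\qquad\nu(\Gamma(x'))\le\nu(V)/N.$$

**Proof.** Scan $X$ in order, and keep its first element. Keep a later element $x$ if there is a probability distribution $\nu_x$ on $V\setminus\Gamma(x)$ with $\nu_x(\Gamma(x'))\ge1/N$ for every $x'$ kept so far. This test is a linear program. Let $X'$ be the set of kept elements.

If $x$ is kept, take $x'=x$. If $\nu=0$, take the first element. Otherwise $\nu/\nu(V)$ fails the test for $x$, and this gives the required $x'$.

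Let $x_1,\dots,x_m$ be the kept elements, and put $q=\lceil N\ln m\rceil$. For $i\ge2$, draw $q$ independent samples from $\nu_{x_i}$. For each $j<i$, they miss $\Gamma(x_j)$ with probability at most $e^{-q/N}\le1/m$. So there is a set $Y_i$ of size at most $q$ such that $x_i$ fits $Y_i$ and no earlier $x_j$ does. Together with $Y_1=\emptyset$, these pairs form a $q$-system.

It follows that $s=m^{1/d}$ satisfies $s\le6(Nd\ln s+2)\le12Nd\sqrt s$. Hence $m\le(12Nd)^{2d}$. ◀

▶ **Lemma 8.** *For rational data, each of the following takes time $(2pd)^{O(pd)}$ times a fixed polynomial in the input length: finding a maximum-weight configuration, separating over $K$, and running Algorithm 1.*

**Proof.** Order $V$ by nonincreasing weight and apply Lemma 7 with $N=p+1$. Let $C$ be an optimal configuration with a member $x\notin X'$. Taking $\nu=\mathbf 1_{C-x}$, we obtain an $x'\in X'$ of no smaller weight with $\nu(\Gamma(x'))<1$. Thus $x'$ fits $C-x$ and can replace $x$. So some optimal configuration lies in $X'$, and we find it by enumeration. This solves linear optimization over $K$, and hence separation.

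The same method optimizes over the configurations that contain a given configuration $A$. We apply it to the transactions that fit $A$, with $p-|A|$ cores.

For Algorithm 1, consider the system $\sum_Cy_Cv(C)=z_i$, $y\ge0$. In step 2a we maximize $\sum_{C\supseteq A_{i-1}}y_C$. Every configuration in the support of a solution is available, and the optimum is positive exactly when some available configuration contains $A_{i-1}$. In step 2b we maximize $y_{C_i}$. The duals of these programs have $n+1$ variables, and the two routines above separate their constraints.

Finally, the $v(C_i)$ are independent $0/1$ vectors with $\sum_i\delta_iv(C_i)=z$. By Cramer's rule, all $\delta_i$ and $z_i$ have polynomial encoding length. ◀

### 4.2 Near-Optimal Blocks for Short Transactions

We next bound the number of transactions that a linear program splits. The count follows the vertex argument of Lenstra, Shmoys and Tardos [16], with Theorem 5(b) in place of a bound on the number of constraints.

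Consider $w$ time windows. Window $s$ has a fixed length $T_s\ge0$, a set $V_s\subseteq V$ of allowed transactions, and $p_s\le p$ cores. Let $K_s$ be the scheduling cone for $V_s$ and $p_s$, with zero coordinates outside $V_s$. Define the polytope
$$P=\Big\{(\ell_1,\dots,\ell_w):\ (\ell_s,T_s)\in K_s\text{ for all }s,\quad\sum_s\ell_s(x)\le t(x)\text{ for all }x\Big\}.$$
The *value* of a point is $\sum_{s,x}r(x)\ell_s(x)/t(x)$. A transaction $x$ is *broken* if $0<\ell_s(x)<t(x)$ for some $s$.

▶ **Lemma 9.** *At a vertex of $P$, at most $wH$ transactions are broken.*

**Proof.** Let $E$ be the number of pairs $(s,x)$ with $\ell_s(x)>0$. Call $x$ *tight* if $\sum_s\ell_s(x)=t(x)$, and let $f$ be the number of tight transactions. Theorem 5(b) gives a subspace $U_s$ for each window; if $p_s=0$, take $U_s=\{0\}$. The product of these subspaces has dimension at least $E-wH$.

If $E-wH>f$, the product contains a nonzero $(u_1,\dots,u_w)$ with $\sum_su_s(x)=0$ for every tight $x$. A small move in either direction along this vector stays in $P$, which is impossible at a vertex. Hence $E-f\le wH$.

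Every transaction contributes a nonnegative amount to $E-f$. A broken transaction contributes at least one, because it is not tight or it appears in at least two windows. ◀

▶ **Theorem 10.** *For mempools of exchange dimension at most $d$, each of the following can be computed in time $(2pd)^{O(pd)}|I|^{O(1)}$.*

*(a) A solution of PBC with reward at least $\big(1-(3H+1)t_{\max}/B\big)OPT$.*

*(b) A non-preemptive schedule of all transactions with makespan at most $T^*+2Ht_{\max}$, where $T^*$ is the optimal preemptive makespan.*

**Proof.** For (b), compute $T^*=\min\{T:(t,T)\in K\}$ and run Algorithm 1 on $(t,T^*)$. Remove the interrupted transactions and group them by their first interruption. There are at most $2H$ groups, and each is a configuration. Append a round of length $t_{\max}$ for each group.

For (a), use one window with $T_1=B$, $V_1=V$ and $p_1=p$. Find a vertex $\ell$ of maximum value; this value is at least $OPT$. Run Algorithm 1 on $(\ell,B)$. Move each broken transaction to an appended round of its own, where it runs in full, and treat the other interrupted transactions as in (b). The result is a non-preemptive schedule with reward at least $OPT$ that fits in time $B'=B+3Ht_{\max}$.

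Wrap this schedule around a circle of length $B'$, and keep the transactions contained in a uniformly random arc of length $B$. Each survives with probability at least
$$\frac{B-t_{\max}}{B'}\ \ge\ 1-\frac{(3H+1)t_{\max}}B .$$
Some best arc begins at the starting time of a transaction, so it suffices to try $n$ arcs. ◀

### 4.3 $(1-\epsilon)$-Approximation for Arbitrary Execution Times

We now allow transactions as long as the whole block. Assume that $1/\epsilon\ge2$ is an integer and that the largest reward $r_{\max}$ is positive. Put $\Lambda=6pH/\epsilon$. In Algorithm 2, to *guess* means to try all possibilities and return the best schedule found.

**Algorithm 2** Approximation scheme for PBC

1. Guess $Z\in\{2^ir_{\max}:0\le i\le\lceil\log_2n\rceil\}$, and divide all rewards by $Z$.
2. Guess $M\in\{\Lambda^j:0\le j<1/\epsilon\}$. Call $x$ *large* if $r(x)>1/M$, and *small* if $r(x)\le1/(M\Lambda)$.
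3. Split the large transactions into at most $M/\epsilon$ classes, according to reward intervals of width $\epsilon/M$. Order each class by nondecreasing execution time. In each class, apply Lemma 7 with $N=M/\epsilon$ a total of $M$ times, each time to the members not yet selected. The selected transactions are the *candidates*.
4. Guess a set $A$ of fewer than $M$ candidates, and an order of their start and finish events in which each start precedes its finish. The events delimit $w=2|A|+1$ windows. Let $R_s\subseteq A$ be the set running in window $s$. Reject the guess unless every $R_s$ is a configuration. Let $V_s$ be the set of small transactions that fit $R_s$, and let $p_s=p-|R_s|$.
5. Treat the lengths $T_s$ as variables. Maximize the value subject to the constraints of $P$ and
$$\sum_sT_s=B,\qquad\sum_{s:\,a\in R_s}T_s=t(a)\quad\text{for all }a\in A.$$
Reject the guess if this linear program is infeasible. Otherwise fix optimal lengths $T_s$, and find a vertex $(\ell_s)$ of $P$ of maximum value.
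6. Run every $a\in A$ throughout its windows. Fill the remaining cores of window $s$ by applying Algorithm 1 to $(\ell_s,T_s)\in K_s$. Delete all broken or interrupted small transactions.

▶ **Theorem 11.** *For mempools of exchange dimension at most $d$ and every $\epsilon\in(0,1/2]$, PBC has a deterministic $(1-\epsilon)$-approximation with running time $2^{(p/\epsilon)^{O(d/\epsilon)}}|I|^{O(1)}$. In particular, this holds for $k$-bounded mempools with $d=k$.*

**Proof.** We check feasibility, then the reward, then the running time.

**Feasibility.** Each $a\in A$ occupies consecutive windows of total length $t(a)$. Each surviving small transaction receives its full execution time in one piece. In window $s$, the running set consists of $R_s$ and at most $p_s$ mutually compatible transactions that fit $R_s$. The total length is $B$. So every guess that is not rejected gives a feasible solution.

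**The right scale.** Choose $Z$ so that $1/2<OPT\le1$ after scaling, and fix an optimal schedule. The $1/\epsilon$ intervals $(\Lambda^{-j-1},\Lambda^{-j}]$ are disjoint. For some $j$, the scheduled transactions with rewards in the $j$-th interval therefore have total reward at most $\epsilon$. Take $M=\Lambda^j$ and delete these transactions. What remains consists of small transactions and fewer than $M$ large ones.

**Passing to candidates.** Suppose the current schedule contains a large transaction $x$ that is not a candidate. Let $\nu(y)=r(y)$ for every other scheduled $y$ that overlaps $x$ in time, and let $\nu$ be zero elsewhere. Then $\nu(\Gamma(x))=0$ and $\nu(V)\le OPT\le1$.

The transaction $x$ was present in all $M$ applications of Lemma 7 to its class. We thus obtain $M$ distinct candidates $x'$ with
$$t(x')\le t(x),\qquad r(x')\ge r(x)-\epsilon/M,\qquad\nu(\Gamma(x'))\le\epsilon/M .$$
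One of them is not in the schedule. Start it in place of $x$, and delete the transactions that overlapped $x$ and conflict with $x'$. The schedule stays feasible and loses at most $2\epsilon/M$. The number of large transactions does not grow, and the number of large non-candidates falls.

After fewer than $M$ replacements, we have a schedule $S^*$ of reward at least $OPT-3\epsilon$ in which every large transaction is a candidate.

**The linear program.** Consider the guess that lists the large transactions of $S^*$ and their events in chronological order. At equal times, put finishes before starts. Then every $R_s$ is a configuration, including those of windows of length zero. The window lengths of $S^*$ and the work it performs on small transactions satisfy the program of step 5. So the optimal value plus the reward of $A$ is at least $OPT-3\epsilon$.

**Rounding.** By Lemma 9, at most $wH$ transactions are broken. By Theorem 5(a), at most $2pH$ transactions are interrupted in each window. Since $w\le2M$, step 6 deletes at most $(2p+1)wH\le6pMH$ small transactions. Their total reward is at most $6pMH/(M\Lambda)=\epsilon$.

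The output thus has reward at least $OPT-4\epsilon\ge(1-8\epsilon)OPT$. Running the algorithm with accuracy $1/\lceil8/\epsilon\rceil$ gives the stated ratio.

**Running time.** We have $M\le\Lambda^{1/\epsilon}=(p/\epsilon)^{O(d/\epsilon)}$. There are at most $c=(M^2/\epsilon)(12dM/\epsilon)^{2d}$ candidates, so step 4 makes at most $(c+1)^M(2M)!=2^{(p/\epsilon)^{O(d/\epsilon)}}$ guesses. By Lemma 8, each takes time $(2pd)^{O(pd)}(M|I|)^{O(1)}$. ◀

The scheme also applies when all transactions must be executed, in any order, as quickly as possible.

▶ **Corollary 12.** *For mempools of exchange dimension at most $d$, the minimum non-preemptive makespan on $p$ cores has a $(1+\epsilon)$-approximation with running time $f(p,d,\epsilon)|I|^{O(1)}$, for a computable function $f$.*

**Proof.** Let $W=\sum_xt(x)$. The optimal makespan $C^*$ is an integer with $W/p\le C^*\le W$. Set $r=t$. Say that a budget $B$ *passes* if Theorem 11, applied with accuracy $\epsilon/p$ to the transactions of length at most $B$, collects reward at least $(1-\epsilon/p)W$.

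Every $B\ge C^*$ passes, and $B=0$ fails. Binary search finds a passing $B$ such that $B-1$ fails, so $B\le C^*$. Appending the omitted transactions one after another adds at most $\epsilon W/p\le\epsilon C^*$. ◀

## 5 Hardness and Classification

### 5.1 Hardness for Arbitrary $p$, $k$ or $\epsilon$

An instance of 3D-Matching consists of three disjoint sets $W_1,W_2,W_3$ of size $N$ and a set of triples in $W_1\times W_2\times W_3$. A matching is a set of pairwise disjoint triples.

▶ **Theorem 13** (Petrank [19]). *There is a constant $\gamma>0$ for which it is NP-hard to distinguish instances that have a matching of size $N$ from instances in which every matching has size at most $(1-\gamma)N$.*

We reuse the conflict graph of the NP-hardness proof in [14, Section 3.3]. It has one transaction per element and one per triple, each with unit time and unit reward. Its conflicts are exactly the following.

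- Any two elements of the same set $W_c$ conflict.
- Any two triples conflict.
- A triple conflicts with every element that it does not contain.

With $p=4$ and $B=N$, we call this a *matching instance*. Put $\epsilon_0=\gamma/5$.

▶ **Lemma 14.** *Approximating PBC within $1-\epsilon_0$ on matching instances is NP-hard.*

**Proof.** We may assume integer starting times, so a schedule consists of $N$ rounds. A round with four transactions consists of a triple and its three elements. A matching of size $N$ therefore gives reward $4N$. If every matching has size at most $(1-\gamma)N$, the reward is at most $3N+(1-\gamma)N<(1-\epsilon_0)4N$. ◀

ETH [12] implies that 3-SAT formulas of size $s$ cannot be decided in time $2^{s^{o(1)}}$.

▶ **Theorem 15.** *The following hold for $k$-bounded mempools with unit rewards.*

*(a) For $k=3$, unit times and $p$ part of the input, ratio $1-\epsilon_0$ is NP-hard to achieve.*

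*(b) For $p=4$, unit times and $k=O(\log n)$, ratio $1-\epsilon_0$ is NP-hard to achieve. Under ETH, no algorithm achieves this ratio for $p=4$ in time $2^{2^{o(k)}}|I|^{O(1)}$.*

*(c) For $p=2$ and $k=1$, there is no FPTAS unless P = NP.*

**Proof.** (a) Let each triple be a transaction that writes its three elements. With $p=N$ and $B=1$, the feasible solutions are exactly the matchings.

(b) We realize matching instances with few keys. Number each $W_c$ with $\lceil\log_2N\rceil$ bits. An element $y\in W_c$ writes the key $c$, and the key $(c,b,1-y_b)$ for each bit position $b$. A triple writes the key $0$, and the key $(c,b,x_b)$ for each $c$ and $b$, where $x$ is its element in $W_c$.

A triple and an element $y\in W_c$ share a key exactly when $x$ and $y$ differ in some bit. The other conflicts are also as required, and $k\le3\lceil\log_2N\rceil+1$. Lemma 14 gives the first claim. Starting from a formula of size $s$, the reduction has $k=O(\log s)$, so $2^{2^{o(k)}}=2^{s^{o(1)}}$. This gives the second claim.

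(c) This is the standard argument for two knapsacks [4]. Given a Partition instance with $n$ numbers of sum $2B$, use the numbers as execution times and give each transaction a private key. Then $OPT=n$ if a partition exists, and $OPT\le n-1$ otherwise. Accuracy $1/(2n)$ separates the two cases. ◀

### 5.2 A Dichotomy for Lock Types

An execution engine may offer more than reads and writes, for example commutative increments or locks on ranges of keys. The following definition covers any such design in which compatibility is decided pairwise.

▶ **Definition 16** (Lock type). *A* lock type *is a set $\Sigma$ of requests, possibly infinite, with a symmetric incompatibility relation. A request may be incompatible with itself. A* lock *is a pair of an object and a request, and there are infinitely many objects. Two locks* clash *if they have the same object and incompatible requests. Two distinct transactions conflict if they hold clashing locks.*

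*Following [9], a* semi-ladder of order $m$ *consists of requests $a_1,\dots,a_m$ and $b_1,\dots,b_m$ such that $a_i$ is compatible with $b_i$ for all $i$, and $a_i$ is incompatible with $b_j$ whenever $i>j$. The* index *of $\Sigma$ is the supremum of the orders of its semi-ladders.*

The $a_i$ in a semi-ladder are distinct, so every finite table of access modes has finite index. Exclusive range locks have infinite index, as the intervals $a_i=[1,i]$ and $b_i=[i+1,m+1]$ show.

Let $\mathrm{PBC}(\Sigma,p,k)$ be PBC on $p$ cores where the conflict graph is given explicitly and is promised to arise from at most $k$ locks of type $\Sigma$ per transaction.

▶ **Theorem 17.** *Let $\Sigma$ be a lock type.*

*(a) If $\Sigma$ has finite index $\lambda$, then every instance of $\mathrm{PBC}(\Sigma,p,k)$ has exchange dimension at most $(k+1)^2(\lambda+2)$. Hence Theorems 5, 10 and 11 apply for all $p$ and $k$.*

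*(b) If $\Sigma$ has infinite index, then $\mathrm{PBC}(\Sigma,4,8)$ is NP-hard to approximate within $1-\epsilon_0$, even with unit times and rewards. Moreover, for $p=2$ and $k=6$, there are arbitrarily large mempools in which every shortest preemptive schedule of all $n$ transactions has at least $n/3$ interruptions.*

**Proof of (a).** The argument is a pigeonhole iteration of the kind used for disjunctions in [9]. Give each transaction a private lock that clashes only with itself. Now every conflict, including that of a transaction with itself, comes from a clash. List the locks of each transaction in exactly $\kappa=k+1$ positions, repeating locks if necessary.

*Semi-ladders of locks.* Consider a semi-ladder of order $m\ge3$ for the clash relation. The lock $a_m$ clashes with $b_1,\dots,b_{m-1}$, and $b_1$ clashes with $a_2,\dots,a_m$. These locks cannot all be one private lock, since $a_2$ and $b_2$ do not clash. So they lie on one object, and the pairs numbered $2,\dots,m-1$ give a semi-ladder in $\Sigma$. Hence $m\le\lambda+2$.

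*Shrinking a system.* Take a $q$-system with $m\ge2$ pairs, so that $q\geq 1$. By averaging, there is an index $j$ such that at least $(m-1)/2$ of the $x_i$ do not fit $Y_j$. The members of $Y_j$ hold at most $q\kappa$ locks. So there are one such lock $\beta$ and one position $s$ for which at least
$$\frac{m-1}{2q\kappa^2}\ \ge\ \frac m{4q\kappa^2}$$
of the $x_i$ have an $s$-th lock that clashes with $\beta$. Record $(x_j,\beta,s)$, and continue with the pairs of these $x_i$.

*Conclusion.* Put $D=\kappa(\lambda+2)$. If initially $m>(4q\kappa^2)^D$, we can make $D+1$ records, and some position $s$ appears in $\lambda+3$ of them. From each of these records, in order, take as $a$ the $s$-th lock of the recorded transaction and as $b$ the recorded lock.

Within a record, $a$ and $b$ do not clash, because $x_j$ fits $Y_j$. Every later $a$ clashes with every earlier $b$ by construction. This is a semi-ladder of order $\lambda+3$, a contradiction. Therefore $m\le(4q\kappa^2)^D\le(6(q+1))^{\kappa D}$, where we used $\kappa^2\le6^{\kappa-1}$. ◀

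**Proof of (b).** Fix a semi-ladder of order $N\ge2$. We build two kinds of gadget, each copy on fresh objects.

- An *exclusion gadget* uses one object $o$. Each participant holds $(o,a_2)$ and $(o,b_1)$, so any two participants conflict.
- An *equality gadget* uses two objects $o$ and $o'$. A left participant with label $i$ holds $(o,a_i)$ and $(o',a_{N+1-i})$. A right participant with label $j$ holds $(o,b_j)$ and $(o',b_{N+1-j})$. The two clash on $o$ if $i>j$, on $o'$ if $i<j$, and on neither if $i=j$.

*Hardness.* To realize a matching instance, use one exclusion gadget for the triples and one for each $W_c$. For each $c$, add an equality gadget. Its left participants are the triples, labelled by their elements in $W_c$, and its right participants are the elements of $W_c$. Participants on the same side already conflict, so no unwanted conflict arises. Each transaction holds at most 8 locks, and Lemma 14 applies.

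*Interruptions.* Take transactions $(c,i)$ of length 2, with role $c\in\{1,2,3\}$ and label $i\in\{1,\dots,N\}$. Use one exclusion gadget per role and one equality gadget per pair of roles. Each transaction holds at most 6 locks, and two distinct transactions are compatible exactly when their labels agree.

On two cores, the optimal preemptive makespan is $3N$. A schedule of this length keeps both cores busy, so for each label it runs each of the three pairs for one time unit. Three pairwise overlapping intervals have a common point, which would need three cores. Hence some transaction of each label is interrupted. Only one label runs at a time, so these $N=n/3$ interruptions are distinct. ◀

When semi-ladders can be written down in polynomial time, as they can for range locks, the hardness in (b) also holds with the locks included in the input.

## 6 Conclusions and Future Work

For a fixed number of cores, bounded access lists make near-optimal block construction possible in polynomial time, whatever the execution times, rewards and contention. The reason is that a preemptive schedule can be made non-preemptive by removing a bounded number of transactions. This persists for every lock type of finite semi-ladder index and fails for every other type. A system designer can therefore add any finite table of access modes without losing the approximation scheme, while unrestricted range locks rule it out unless P = NP.

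The scheme of Theorem 11 is not practical as it stands, and we report no experiments. Algorithm 1 needs only linear programming and a routine for maximum-weight configurations, so it is a natural candidate for evaluation on execution traces.

Three questions remain open. First, can the dependence on $1/\epsilon$ be made singly exponential for fixed $p$ and $k$? Second, Theorem 6 concerns interruptions only, and the additive term $2(6p)^kt_{\max}$ in Theorem 10 may be far from the truth. Third, what can be guaranteed when access lists are learned only during execution, as in optimistic engines [2]?
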